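# Lattice Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot channel simulation asks for a short description of a single sample from a target distribution $Q$, given a shared proposal $P$ and shared randomness. Greedy Poisson rejection sampling solves this problem in time linear in the mutual information $I$ when $dQ/dP$ is unimodal. Its guarantee is confined to the real line, and its codelength bound exceeds $I$ by a logarithmic term. In this paper, we remove both limitations. For log-concave proposals and quasiconcave density ratios in any fixed dimension, we construct an exact protocol with expected runtime $O(I+1)$. It uses at most $I+\log(I+1)+27$ bits, whatever the dimension. If the channel's width function can be evaluated, a second linear-time code comes within 22 bits of the best codelength achievable by any protocol for that channel. The construction replaces the Poisson process with a random lattice, which we search by basis reduction, and corrects for the dependence between lattice points with a Bernoulli factory. We also show that linearly many queries to the density ratio are necessary in every dimension above one.

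## 1 Introduction

Many compression systems represent their input $\mathbf y$ by a random latent variable $\mathbf x\sim P_{\mathbf x|\mathbf y}$. Communicating such a sample is the task of *channel simulation*. With shared randomness, it takes roughly $I=I[\mathbf x;\mathbf y]$ bits, even if $\mathbf x$ is continuous (Li and El Gamal, 2018). The main obstacle is computational: general-purpose protocols inspect exponentially many candidate samples.

Flamich (2023) overcame this obstacle for real-valued $\mathbf x$ with unimodal density ratio $dP_{\mathbf x|\mathbf y}/dP_{\mathbf x}$. The branch-and-bound variant of greedy Poisson rejection sampling (GPRS) takes $O(I+1)$ steps on average and has coding cost at most $I+2\log(I+1)+11$ bits. That paper left the multivariate case open.

Since then, the one-dimensional analysis has been sharpened (Flamich, 2024). Separately, the optimal codelength of every channel has been determined up to a constant: it is the *functional information* $I_F$ (Hill et al., 2026; Flamich et al., 2026). However, the general protocols that attain it are exponentially slow.

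We propose *lattice rejection sampling* (LRS), which attains linear runtime and near-optimal codelength together, in every fixed dimension $d$. Like GPRS, it looks for a shared random point under a graph. Its points form a lattice, so finding those inside a convex set is an integer programming problem in fixed dimension.

Our contributions are the following.

- We construct LRS and prove that it samples exactly from any target on $\mathbb R^d$ with a quasiconcave density ratio, for a class of proposals that contains all log-concave densities (Theorem 3.1).
- With $K=D_{\mathrm{KL}}[Q\|P]$, we show that LRS makes $O(d^2)K+(d+1)^{O(d)}$ queries to the density ratio and uses $d^{O(1)}K+2^{O(d^2)}$ operations in expectation (Theorem 3.2). For $d\ge2$, the linear dependence on $K$ cannot be improved (Theorem 3.3).
- We give two linear-time codes for its output. The first uses $I+\log(I+1)+27$ bits (Theorem 3.4). The second uses $I_F+22$ bits (Theorem 3.5). To our knowledge, the latter guarantee is new even for $d=1$.

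## 2 Background

We first describe the point process that takes the place of the Poisson process. We then review channel simulation and the two problems that LRS addresses. Throughout, $\log$ is the binary logarithm and $B$ is the closed Euclidean unit ball.

### 2.1 Random Lattices

Fix $S>0$ and positive integers $n,N$. Regard $\mathbb T=[-S/2,S/2)^n\times[0,1)$ as a torus, and let $U,V$ be independent and uniform on it. For $k=0,1,\dots$, define the $k$th *candidate* $\omega_k$ by

$$
(Z_k,\xi_k)=U+kV\ \text{ in }\mathbb T,\qquad H_k=\frac{k+\xi_k}{N},\qquad \omega_k=(Z_k,H_k).
$$

We call $Z_k$ its location and $H_k$ its height. This is a continuous form of two-point sampling (Chor and Goldreich, 1989).

**Mean measure:** The point $\omega_k$ is uniform on $[-S/2,S/2)^n\times[k/N,(k+1)/N)$. Hence, for measurable $\phi\ge0$ on $[-S/2,S/2)^n\times[0,\infty)$,

$$
\sum_{k\ge0}\mathbb E[\phi(\omega_k)]=\frac{N}{S^n}\int\phi(z,h)\,dz\,dh. \tag{1}
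$$

**Conditioning on a point:** The map $(U,V)\mapsto(U+kV,V)$ preserves the uniform distribution, so $V$ is still uniform given $\omega_k$. Nonzero integer multiples of $V$ are uniform too, so the candidates are pairwise independent. We can resample the process conditionally on $\omega_k$ by drawing a fresh $V'$ and setting $U'=U+kV-kV'$.

### 2.2 Channel Simulation

Alice and Bob know a distribution $P_{\mathbf x,\mathbf y}$ with $I<\infty$, and they share randomness that is independent of $\mathbf y$. Alice observes $\mathbf y$ and sends a prefix-free message. From it, Bob must produce a sample with law exactly $P_{\mathbf x|\mathbf y}$. Let $L^*$ be the infimum of the expected message length over all such protocols, regardless of runtime.

Write $r_{\mathbf y}=dP_{\mathbf x|\mathbf y}/dP_{\mathbf x}$. The channel's *width function* and *functional information* are

$$
u(x,h)=\mathbb P_{\mathbf y\sim P_{\mathbf y}}[r_{\mathbf y}(x)>h],\qquad I_F=-\int\!\!\int_0^\infty u(x,h)\log u(x,h)\,dh\,dP_{\mathbf x}(x).
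$$

By Theorem 1 and Proposition 3 of Flamich et al. (2026),

$$
I_F\le L^*\le I_F+\log e+1,\qquad I\le I_F\le I+\log(I+1)+1. \tag{2}
$$

**Problem 1: Dimension.** Branch-and-bound GPRS searches a partition tree that does not depend on the target. On the line, one comparison with the mode discards a whole subtree. In the plane, a diagonal strip of area $2^{-K}$ meets about $2^{K/2}$ cells of a square grid with $2^K$ cells, and any of them might contain the sample. Adapting the partition to the strip would oblige Alice to transmit its direction.

**Problem 2: Codelength.** The known guarantees for branch-and-bound samplers contain a logarithmic term even when $I_F=I$. The general protocols that attain $I_F+O(1)$ avoid this term, but they examine at least $\operatorname{ess\,sup}r_{\mathbf y}$ candidates on average. This number is at least exponential in the relative entropy and may be infinite.

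## 3 Lattice Rejection Sampling

Let $Q\ll P$ be distributions on $\mathbb R^d$. Put $r=dQ/dP$, $K=D_{\mathrm{KL}}[Q\|P]$ and $n=d+1$. The following assumptions apply throughout.

**The proposal:** $P$ has a density $p$ for which $p^{-1/n}$ is convex, with value $+\infty$ where $p=0$. This includes every log-concave density, as well as multivariate Student distributions with at least one degree of freedom. Changing $p$ on a null set, we take $\{p>0\}$ to be open. On this set we can evaluate $p^{-1/n}$ and a subgradient, and at other points we can find a separating hyperplane. Constants that depend only on $P$ are computed in advance.

**The target:** The ratio $r$ is *quasiconcave*, meaning that every set $\{r>h\}$ is convex. A *query* at $x$ deterministically returns $r(x)$ and a vector $g\ne0$ such that

$$
r(x')>r(x)\quad\Longrightarrow\quad\langle g,x'-x\rangle\ge0. \tag{3}
$$

Such a vector always exists, and a nonzero gradient is one. We also assume one of two forms of access:

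- **(a)** Alice can evaluate $\tau(h)=Q(r\ge h)-hP(r\ge h)$.
- **(b)** Alice is given one private sample from $Q$.

GPRS requires (a), since its stretch function is $\sigma(h)=\int_0^h 1/\tau$. Option (b) dispenses with this function.

For $d=1$, these assumptions cover the setting of branch-and-bound GPRS. The CDF transforms any non-atomic proposal into a uniform one, and $g$ says on which side the mode lies. For general $d$, they cover every channel with a log-concave prior $P_{\mathbf x}$ and a likelihood that is quasiconcave in $\mathbf x$, including all nondegenerate jointly Gaussian pairs.

**Cost model:** As in GPRS, we compute with exact real numbers. An *operation* is an arithmetic step, comparison, floor, elementary function, uniform random draw, or one of the evaluations above. We count all operations, including those spent on locating candidates.

**Reduction to a uniform proposal (see Appendix A.1):** The ratio-of-uniforms transformation gives a convex set $A\subseteq B\subset\mathbb R^n$ of volume $\alpha\ge n^{-n}\operatorname{vol}B$. It comes with a map $\psi:A\to\mathbb R^d$ that sends the uniform distribution to $P$. Put $\rho=r\circ\psi$ on $A$ and $\rho=0$ elsewhere. Then $\rho$ is quasiconcave, and a query to $\rho$ needs at most one query to $r$. The region

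$$
G=\{(z,h):0\le h<\rho(z)\}
$$

has volume $\alpha$. If $(Z,H)$ is uniform on $G$, then $\psi(Z)\sim Q$. It therefore suffices to select a candidate that is uniform on $G$.

**Levels and stages:** Put $h_i=2^i-1$, and call the interval of heights $[h_i,h_{i+1})$ *level* $i$. Fix an integer parameter $m\ge1$. *Stage* $0$ consists of the levels $0\le i<m$, and stage $b\ge1$ of the levels $m2^{b-1}\le i<m2^b$.

Let $G_b$ be the part of $G$ in stage $b$, and let $\mu_b=\operatorname{vol}(G_b)/\alpha$. Alice privately chooses stage $b$ with probability $\mu_b$ and computes a number $\nu_b\in[\mu_b,1]$. Under (a), she takes $\nu_b=\mu_b$. Under (b), she uses the bound given in Appendix B.3.

**The candidates:** Put $R=4(n+1)2^{n/2}$. Let $M$ be the least positive integer for which $S=(4\alpha M)^{1/n}$ exceeds $R$. Then $S\le2R$ and $M=2^{O(n^2)}$. Alice uses the candidates of Section 2.1 with

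$$
a=\lfloor\log(1/\nu_b)\rfloor,\qquad N=2^aM,\qquad\text{so that}\qquad \frac N{S^n}=\frac{2^a}{4\alpha}. \tag{4}
$$

A candidate in $G_b$ is a *hit*. By (1), the expected number of hits is $2^a\mu_b/4\le1/4$.

**The acceptance rule:** For a Poisson process, a hit conditioned on being the only one is uniformly distributed. For a lattice this can fail, because

$$
\beta(\omega)=\mathbb P[\text{some candidate other than the $k$th is a hit}\mid\omega_k=\omega]
$$

may depend on $\omega$. (The height of $\omega$ determines $k$.) We cancel this bias by accepting with probability proportional to $1/(1-\beta(\omega))$.

> **Algorithm 1: Lattice rejection sampler.**
>
> **Input:** Target $Q$, proposal $P$, parameter $m$, and shared i.i.d. uniform pairs $(U_J,V_J)\in\mathbb T^2$.
>
> 1. Draw the stage $b$ privately, and set $a$ and $N$ by (4).
> 2. For rounds $J=1,2,\dots$:
>    - List the hits among the candidates generated by $(U_J,V_J)$.
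>    - If there is exactly one hit $\omega_k$, accept it with probability $\dfrac1{2(1-\beta(\omega_k))}$.
>    - On acceptance, return the sample $\psi(Z_k)$ and its code $(a,J,k)$.

Alice never computes $\beta(\omega)$. She can flip a coin with this bias by privately resampling the lattice through $\omega$ and checking for a second hit. A Bernoulli factory converts these flips into the acceptance decision. Appendix A.2 proves the following.

**Theorem 3.1 (Correctness).** *Algorithm 1 terminates almost surely, and its output has law $Q$. Given $b$, the accepted candidate is uniform on $G_b$, and $J$ is geometric with mean $8/(2^a\mu_b)$. Each acceptance decision can be made exactly using at most 38 private lattices on average.*

### 3.1 Searching the lattice quickly

Level $i$ has $2^iN$ candidates, far too many to inspect. Instead, we enclose $\{\rho>h_i\}$ in a small ellipsoid and list the lattice points inside it using a reduced basis. The ellipsoid and the basis are both carried over from one level to the next. A potential argument shows that the total cost of updating them is linear in the number of levels; see Appendix B.

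**Theorem 3.2 (Expected runtime).** *In expectation, Algorithm 1 makes*

$$
O(d^2)\,(K+m)+(d+1)^{O(d)}
$$

*queries to $r$. Under (a), its expected number of operations is*

$$
(d+1)^{O(1)}(K+m)+2^{O(d^2)}.
$$

*Under (b), it is $(d+1)^{O(d)}(K+m)+2^{O(d^2)}$. All implied constants are absolute.*

With $m=1$, the runtime is thus $O(K+1)$ for each individual target in any fixed dimension, even if $r$ is unbounded. The next result shows that this order is optimal under (a), and that the direction $g$ in (3) is needed. The proof is in Appendix D.

**Theorem 3.3 (Lower bound).** *For all integers $d,I\ge2$, there is a channel with mutual information $I$, standard Gaussian marginal on $\mathbb R^d$, quasiconcave density ratios, and query answers satisfying (3), with the following properties. All targets share a mode and the function $\tau$. Every exact sampler that learns about its target only through queries makes at least $I/2$ queries on average. If queries return only $r(x)$, it makes at least $(2^I-1)/2$.*

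### 3.2 Encoding the sample

To simulate a channel, Alice runs Algorithm 1 with $Q=P_{\mathbf x|\mathbf y}$ and describes $(a,J,k)$. Sending $k$ directly would waste about $\log M$ bits, because most candidates lie outside $A$. She therefore sends the number of a group of consecutive candidates, and then identifies $k$ among the members of that group that Bob considers plausible. This removes all dependence on $d$ from the codelength. Both theorems below are proved in Appendix C.

**Theorem 3.4 (Expected codelength).** *Suppose that $P$ and every target $P_{\mathbf x|\mathbf y}$ satisfy the assumptions above, and that both parties know a number $\kappa\ge\mathbb E[D_{\mathrm{KL}}[P_{\mathbf x|\mathbf y}\|P]]$. Then LRS with $m=1$ gives an exact protocol with expected message length at most*

$$
\kappa+\log(\kappa+1)+27.
$$

*Writing and decoding the message take $O(\kappa)+2^{O(d^2)}$ expected operations. When $P=P_{\mathbf x}$, we may take $\kappa=I$.*

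For our main result, we weight the candidates in a group by the width function. This idea comes from the ring toss code of Hill et al. (2026). What makes it fast here is that groups of size $O(M(I+1))$ suffice.

**Theorem 3.5 (Near-optimal codelength in linear time).** *Suppose that $P=P_{\mathbf x}$ and every target $P_{\mathbf x|\mathbf y}$ satisfy the assumptions above. Suppose also that both parties can evaluate $u(x,h)$ and $\bar u(h)=\int u(x,h)\,dP(x)$ in one operation. Then LRS gives an exact protocol with expected message length at most*

$$
I_F+22\ \le\ L^*+22.
$$

*In expectation, Alice makes $O(d^2)I+(d+1)^{O(d)}$ queries, and each party uses $2^{O(d^2)}(I+1)$ operations.*

In particular, channels with $I_F=I$, known as singular channels, are simulated in linear time with constant redundancy over the mutual information.

## 4 Related Work

**Branch-and-bound samplers:** A\* coding (Flamich et al., 2022), GPRS (Flamich, 2023, Theorems 3.6 and 3.7) and greedy rejection coding (Flamich et al., 2023) are fast for unimodal ratios on the line. Flamich (2024, Chapter 5) gives tighter analyses of the first two. GPRS also has a variant for general spaces, but its linear runtime guarantee is one-dimensional. He et al. (2024) use space partitioning to accelerate multivariate coding. We know of no earlier protocol with linear runtime and logarithmic redundancy for all quasiconcave ratios, even in the plane with a uniform proposal.

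**Optimal codelength:** The lower bound $I_F$ is due to Li and El Gamal (2018) in the discrete case and to Flamich et al. (2025) in general. Hill et al. (2026) attain it within a constant for bounded ratios. Flamich et al. (2026) and Li (2026) remove the boundedness assumption. Sampling from shared points under a graph, with geometrically growing ranges of heights, appears in Braverman and Rao (2011).

**Structured codebooks:** Dithered lattices have been combined with sampling or layering by Theis and Yosri (2022), Hegazy and Li (2022), and Ling and Li (2024). Those schemes fit the lattice to a noise distribution or support shape known to both parties. Here, Bob knows neither the shape nor the orientation of the level sets. Zhao and Li (2025) combine linear codes with rejection sampling for additive exchangeable noise over finite fields, and attain $I_F+O(1)$ in that setting.

**Algorithmic tools:** The ratio-of-uniforms method is due to Kinderman and Monahan (1977). Wakefield et al. (1991) treat its multivariate form, and Leydold (2000) its convexity. Our search follows Lenstra's (1983) plan of rounding a convex set and then reducing a basis, and Eisenbrand (2003) obtained linear operation counts for integer programs of fixed dimension and a fixed number of constraints. Bernoulli factories originate with Keane and O'Brien (1994). Our private lattices resemble the reference sets of multiple-try Metropolis (Liu et al., 2000).

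## 5 Discussion and Future Work

We extended linear-time channel simulation from unimodal ratios on the line to quasiconcave ratios in every fixed dimension. We also showed that this speed costs at most a universal constant number of bits, provided the width function can be evaluated.

These results are theoretical, and we report no experiments. Our additive constants are larger than those of GPRS, whose bounds remain numerically better for one-dimensional problems with small $I$. The term $2^{O(d^2)}$ limits LRS to low dimensions, so it does not settle high-dimensional Gaussian channel simulation. Determining the best possible dependence on $d$ is the main question left open. A second is whether $I_F+O(1)$ bits can be achieved in linear time without access to the width function.

## References

M. Braverman and A. Rao (2011). Information equals amortized communication. *FOCS*.

B. Chor and O. Goldreich (1989). On the power of two-point based sampling. *J. Complexity* 5.

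F. Eisenbrand (2003). Fast integer programming in fixed dimension. *ESA*.

U. Fincke and M. Pohst (1985). Improved methods for calculating vectors of short length in a lattice, including a complexity analysis. *Math. Comp.* 44.

G. Flamich (2023). Greedy Poisson rejection sampling. *NeurIPS*. arXiv:2305.15313.

G. Flamich (2024). *Data Compression with Relative Entropy Coding*. PhD thesis, Cambridge. arXiv:2506.16309.

G. Flamich, S. Hill, F. Alajaji and T. Linder (2026). Functional information, optimal channel simulation and lossy source coding. arXiv:2611.20279.

G. Flamich, S. Markou and J. M. Hernández-Lobato (2022). Fast relative entropy coding with A\* coding. *ICML*.

G. Flamich, S. Markou and J. M. Hernández-Lobato (2023). Faster relative entropy coding with greedy rejection coding. *NeurIPS*.

G. Flamich, S. M. Sriramu and A. B. Wagner (2025). The redundancy of non-singular channel simulation. *ISIT*.

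M. Grötschel, L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

J. He, G. Flamich and J. M. Hernández-Lobato (2024). Accelerating relative entropy coding with space partitioning. *NeurIPS*.

M. Hegazy and C. T. Li (2022). Randomized quantization with exact error distribution. *ITW*.

S. Hill, F. Alajaji, T. Linder and G. Flamich (2026). Rejection sampling is optimal for relative entropy coding. arXiv:2604.23076.

M. Huber (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* 25.

M. S. Keane and G. L. O'Brien (1994). A Bernoulli factory. *ACM TOMACS* 4.

A. J. Kinderman and J. F. Monahan (1977). Computer generation of random variables using the ratio of uniform deviates. *ACM TOMS* 3.

A. K. Lenstra, H. W. Lenstra and L. Lovász (1982). Factoring polynomials with rational coefficients. *Math. Ann.* 261.

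H. W. Lenstra (1983). Integer programming with a fixed number of variables. *Math. Oper. Res.* 8.

J. Leydold (2000). Automatic sampling with the ratio-of-uniforms method. *ACM TOMS* 26.

C. T. Li (2026). The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397.

C. T. Li and A. El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64.

C. W. Ling and C. T. Li (2024). Rejection-sampled universal quantization for smaller quantization errors. arXiv:2402.03030.

J. S. Liu, F. Liang and W. H. Wong (2000). The multiple-try method and local optimization in Metropolis sampling. *JASA* 95.

L. Theis and N. Yosri (2022). Algorithms for the communication of samples. *ICML*.

J. C. Wakefield, A. E. Gelfand and A. F. M. Smith (1991). Efficient generation of random variates via the ratio-of-uniforms method. *Stat. Comput.* 1.

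J. Zhao and C. T. Li (2025). Rejection-sampled linear codes for lossy compression and channel simulation. arXiv:2506.09239.

## A Construction of Lattice Rejection Sampling

### A.1 Reduction to a Uniform Proposal

**The convex set:** Put $W=p^{-1/n}$ and define

$$
A=\{(v,t)\in\mathbb R^d\times(0,\infty):tW(v/t)<1\},\qquad \psi(v,t)=v/t.
$$

The perspective of a convex function is convex, so $A$ is convex. The substitution $v=tx$ has Jacobian $t^d$, and

$$
\int_0^{p(x)^{1/n}}t^d\,dt=p(x)/n.
$$

Thus $A$ has volume $1/n$, and $\psi$ sends its uniform distribution to $P$. The preimage of a convex set under $(v,t)\mapsto v/t$, $t>0$, is convex. Hence $\rho$ is quasiconcave.

**Queries to $\rho$:** Given $z=(v,t)$, we need a halfspace that contains $\{\rho>\rho(z)\}$ and has $z$ on its boundary. If $t\le0$, take $\{t'\ge t\}$. Otherwise, put $x=v/t$ and distinguish three cases.

- If $z\in A$, query $r$ at $x$ and take $\{\langle g,v'-t'x\rangle\ge0\}$.
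- If $p(x)=0$, use the same formula with a vector $g$ that separates $x$ from $\{p>0\}$.
- If $p(x)>0$ and $z\notin A$, let $\zeta$ be a subgradient of $W$ at $x$. The linear function $t'W(x)+\langle\zeta,v'-t'x\rangle$ is at most $t'W(v'/t')<1$ on $A$, and it is at least $1$ at $z$. Take its sublevel set through $z$.

**Normalization:** A convex set of finite positive volume is bounded. By John's theorem, an affine change of coordinates gives $n^{-1}B\subseteq\overline A\subseteq B$. We use these coordinates from now on, so $\alpha=\operatorname{vol}A\ge n^{-n}\operatorname{vol}B$.

**The distribution of the height:** Since $\int\rho=\alpha\,\mathbb E_P[r]=\alpha$, the region $G$ has volume $\alpha$. Let $(Z,H)$ be uniform on $G$. Then $Z$ has density $\rho/\alpha$, so $X=\psi(Z)\sim Q$. Given $Z$, the height is uniform on $[0,r(X))$. Thus $H$ has the nonincreasing density $w(h)=P(r>h)$, and its tail function is $\mathbb E_P[(r-h)^+]=\tau(h)$.

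Let $\ell$ and $b$ be the level and stage of $H$. We have $2^\ell\le1+H\le1+r(X)$ and $\mathbb E_Q[1/r]\le1$. Jensen's inequality and the definition of the stages give

$$
\mathbb E[\ell]\le K+\mathbb E_Q[\log(1+1/r)]\le K+1,\qquad m2^b\le m+2\ell. \tag{5}
$$

Since $w$ is nonincreasing and at most $1$, we also have

$$
\mathbb P[\ell=i]\le2^iw(h_i),\qquad 2^{i+1}w(h_{i+1})\le2\,\mathbb P[\ell=i],\qquad\sum_{i\ge0}2^iw(h_i)\le3. \tag{6}
$$

### A.2 Proof of Theorem 3.1

Fix a stage with $\mu_b>0$. Pairwise independence and a union bound show that $\beta(\omega)\le2^a\mu_b/4\le1/4$ for every $\omega\in G_b$.

**Making the decision:** We use the following theorem of Huber (2016). For $c>1$ and $\varepsilon\in(0,1)$, there is an algorithm that takes i.i.d. flips of a coin with any unknown bias $\beta\le(1-\varepsilon)/c$ and outputs an exact $\mathrm{Bernoulli}(c\beta)$ variable. It uses at most $9.5c/\varepsilon$ flips on average, and $O(1)$ operations per flip.

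With $c=2$ and $\varepsilon=1/2$, this gives a coin of bias $2\beta$ from at most 38 flips on average. Draw $s\ge0$ with probability $2^{-s-1}$, and accept if $s$ independent coins of bias $2\beta$ all land heads. The acceptance probability is

$$
\sum_{s\ge0}2^{-s-1}(2\beta)^s=\frac1{2(1-\beta)}.
$$

Since $\mathbb E[s]=1$, this takes at most 38 flips on average. Each flip uses one private lattice through $\omega$. Given $\omega$, all the flips are independent of the shared lattice.

**The law of the output:** Let $\Gamma\subseteq G_b$ be measurable. The events that different indices are accepted are disjoint. By (1) and (4), a given round therefore accepts a point of $\Gamma$ with probability

$$
\frac{2^a}{4\alpha}\int_\Gamma\frac{1-\beta(\omega)}{2(1-\beta(\omega))}\,d\omega=\frac{2^a\operatorname{vol}\Gamma}{8\alpha}.
$$

The rounds are i.i.d. given $b$. Hence $J$ is geometric with success probability $2^a\mu_b/8>0$, and the accepted point is uniform on $G_b$. Averaging over $b$ makes it uniform on $G$, so the output has law $Q$. ∎

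For the codelength, we also need to control the other candidates in the successful round.

**Lemma A.1.** *Condition on $b$, $J$ and the accepted point $\omega_k=\omega$. For $k'\ne k$ and measurable $\phi\ge0$, the conditional expectation of $\phi(\omega_{k'})$ is at most $4/3$ times its expectation for an unconditioned lattice with the same $N$.*

*Proof.* Given only $\omega_k=\omega$, the point $\omega_{k'}$ has its unconditional law. Acceptance adds two conditions. The first is that there is no other hit, which has probability at least $3/4$. The second is that the private decision succeeds, which is independent of the lattice given $\omega$. Earlier rounds are independent of this one. ∎

## B Analysis of the Runtime

### B.1 Enclosing the Level Sets

Let $L_i=\{\rho>h_i\}$. These convex sets decrease with $i$, lie in $B$, and have volume $\alpha w(h_i)$. Put $C=(2n^2)^n$. The next lemma applies the shallow-cut ellipsoid method (see Grötschel et al., 1988).

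**Lemma B.1.** *We can successively compute ellipsoids $\mathcal E_i=c_i+F_iB\supseteq L_i$ such that*

$$
\operatorname{vol}\mathcal E_i\le\max\{C\operatorname{vol}L_i,\ \alpha4^{-i}\}.
$$

*Starting from $B$, reaching $\mathcal E_i$ takes a total of $T_i=O(ni+n^2\log n)$ updates, $O(n^2i+n^3\log n)$ queries and $n^{O(1)}(i+1)$ operations. Each update changes the norm $z\mapsto|F^{-1}z|$ by a factor between $1/2$ and $2$.*

*Proof.* At level $i$, start with the previous ellipsoid $c+FB$, which contains $L_i$. While its volume exceeds $\alpha4^{-i}$, query the $2n$ points $c\pm Fe_s/(2n)$, where $e_1,\dots,e_n$ is the standard basis.

If all these points lie in $L_i$, stop. Their convex hull has volume $|\det F|\,n^{-n}/n!$, and the ellipsoid has volume at most $2^n|\det F|$. The ratio is at most $C$, as required.

Otherwise, some tested point $z$ has $\rho(z)\le h_i$, so its halfspace contains $L_i$. In suitably rotated coordinates in which the ellipsoid is $B$, this gives $L_i\subseteq B\cap\{v_1\ge-1/(2n)\}$. Replace $B$ by the ellipsoid with centre $e_1/(2n+2)$ and semiaxes

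$$
s_\parallel=\frac{2n+1}{2n+2}\ \text{ along }e_1,\qquad s_\perp=\sqrt{\frac{4n^2-1}{4n^2-4}}\ \text{ perpendicular to }e_1.
$$

The function

$$
v_1\mapsto\frac{(v_1-1/(2n+2))^2}{s_\parallel^2}+\frac{1-v_1^2}{s_\perp^2}
$$

is convex and equals $1$ at both $v_1=-1/(2n)$ and $v_1=1$. Hence the new ellipsoid contains $L_i$. Both semiaxes lie in $[1/2,2]$, and the volume is multiplied by

$$
s_\parallel s_\perp^{n-1}\le\exp\Big(-\frac1{2(n+1)}+\frac3{8(n+1)}\Big)=e^{-1/(8(n+1))}.
$$

The initial volume is at most $n^n\alpha$, and every update up to level $i$ starts from a volume above $\alpha4^{-i}$. Therefore $T_i\le1+8(n+1)\ln(n^n4^i)$. There are at most $2n(T_i+i+1)$ queries, and each query or update takes $n^{O(1)}$ operations. ∎

Define $\eta_i=2^i\operatorname{vol}(\mathcal E_i)/\alpha$, and let $\bar\eta_b$ be the sum of $\eta_i$ over the levels of stage $b$. The lemma gives $2^iw(h_i)\le\eta_i\le C2^iw(h_i)+2^{-i}$. By (5) and (6),

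$$
\mu_b\le\bar\eta_b,\qquad\sum_i\eta_i\le3C+2,\qquad\sum_i i\,\eta_i\le2C(K+2)+2. \tag{7}
$$

### B.2 Listing the Hits

**Lemma B.2.** *Given the ellipsoids, all hits of a shared or private lattice in stage $b$ can be listed using, in expectation, at most $2^a\bar\eta_b/4$ queries and*

$$
n^{O(1)}(m2^b+a)+2^{O(n^2)}\,2^a\bar\eta_b
$$

*operations. For a private lattice, these bounds hold conditionally on the point through which it is resampled.*

*Proof.* A hit at level $i$ satisfies

$$
Nh_i\le k<Nh_{i+1},\qquad Z_k\in\mathcal E_i\cap B. \tag{8}
$$

We list the candidates satisfying (8) and query $\rho$ at each. By (1) and (4), their expected number is at most $2^a\eta_i/4$. For a private lattice, we skip the known hit, and pairwise independence gives the same bound for the rest. This proves the query bound. The remaining argument uses only that $V$ is uniform, so it applies to both kinds of lattice.

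**Reduction to a lattice problem:** Let $U^\circ,V^\circ\in[-S/2,S/2)^n$ be the first $n$ coordinates of $U,V$. For $(k,j)\in\mathbb R\times\mathbb R^n$, put $z=kV^\circ-Sj$ and define the injective linear map

$$
\Lambda_i(k,j)=\Big(\frac{k}{2^iN},\ F_i^{-1}z,\ z\Big).
$$

Suppose that $k$ satisfies (8), and choose $j\in\mathbb Z^n$ with $Z_k=U^\circ+z$. Each of the three components of $\Lambda_i(k,j)$ is then within distance $1$ of the corresponding component of

$$
q_i=\big(h_i/2^i,\ F_i^{-1}(c_i-U^\circ),\ -U^\circ\big).
$$

It therefore suffices to list the points of the lattice $\Lambda_i\mathbb Z^{n+1}$ within distance $2$ of $q_i$ and check (8) for each.

**Maintaining a reduced basis:** We recall the properties of the LLL algorithm (Lenstra et al., 1982). It acts on a basis $\lambda_1,\dots,\lambda_{n+1}$ by size reductions and swaps, using $n^{O(1)}$ operations per call and per swap. Size reductions preserve

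$$
\Delta=\prod_{s=1}^{n+1}\det\operatorname{Gram}(\lambda_1,\dots,\lambda_s),
$$

and each swap multiplies $\Delta$ by at most $3/4$. On termination, the Gram–Schmidt vectors $\lambda_s^*$ satisfy $|\lambda_s|\le2^{n/2}|\lambda_s^*|$.

Start with the standard basis of $\mathbb Z^{n+1}$ and the Euclidean norm, for which $\Delta=1$. For $i=0,1,\dots,m2^b-1$, change the norm to $|\Lambda_i(\cdot)|$ and run LLL on the current basis. Let $\chi_i$ bound the factor by which this change stretches or shrinks any vector.

For $i\ge1$, Lemma B.1 allows $\chi_i=2^{1+T_i-T_{i-1}}$. The map $(k,j)\mapsto(k,z)$ and its inverse have operator norm at most $2nS$, so we may take $\chi_0=4nSN2^{T_0}$. The product $\chi$ of all these factors satisfies

$$
\log\chi\le n^{O(1)}(m2^b+a).
$$

Together, the changes of norm multiply $\Delta$ by at most $\chi^{(n+1)(n+2)}$. Linearly independent integer vectors have Euclidean Gram determinant at least $1$, so $\Delta\ge\chi^{-(n+1)(n+2)}$ at all times. The total number of swaps is therefore $O(n^2\log\chi)$. In particular, every call terminates, and all the calls together cost $n^{O(1)}(m2^b+a)$ operations.

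**Enumeration:** Let $\lambda_1,\dots,\lambda_{n+1}$ be the reduced basis of $\Lambda_i\mathbb Z^{n+1}$. Following Fincke and Pohst (1985), choose the integer coefficients of a point near $q_i$ from last to first. Once the later coefficients are fixed, projection onto $\lambda_s^*$ confines the $s$th to an interval of length $4/|\lambda_s^*|$. The search thus takes $n^{O(1)}\Pi_i$ operations, where

$$
\Pi_i=\prod_{s=1}^{n+1}\big(1+\lfloor4/|\lambda_s^*|\rfloor\big).
$$

There are exactly $\Pi_i$ vectors $\sum_sx_s\lambda_s$ with integer coefficients $0\le x_s\le4/|\lambda_s^*|$. Each has length at most $4(n+1)2^{n/2}=R$. Hence $\Pi_i$ is at most the number of $(k,j)\in\mathbb Z^{n+1}$ with $|\Lambda_i(k,j)|\le R$.

If $k=0$, this condition gives $|Sj|\le R<S$, so $j=0$. There are at most $2R\cdot2^iN$ possible nonzero values of $k$. For each of them, $kV^\circ$ is uniform modulo $S\mathbb Z^n$, so the expected number of $j$ with $z\in RF_iB$ equals $R^n\operatorname{vol}(\mathcal E_i)/S^n$. By (4),

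$$
\mathbb E[\Pi_i]\le1+\tfrac12R^{n+1}2^a\eta_i.
$$

Since $R^{n+1}=2^{O(n^2)}$, summing over the levels of the stage completes the proof. ∎

### B.3 Proof of Theorem 3.2

**Choosing the stage:** Under (a), Alice draws $b$ by inversion, using $O(b+1)$ evaluations of the tail function $\tau$. These evaluations also give $\nu_b=\mu_b$.

Under (b), she takes her private sample $X'$, draws a height uniformly from $[0,r(X'))$, and lets $b$ be its stage. She sets $\nu_b=\min\{1,\bar\eta_b\}$, which is valid by (7). In both cases, $a=a_b$ is a deterministic function of the target and the stage.

**The ellipsoids:** Alice computes $\mathcal E_i$ for $i<m2^b$ once. By (5), $\mathbb E[m2^b]\le m+2K+2$. Lemma B.1 therefore bounds the expected cost by $O(n^2(K+m)+n^3\log n)$ queries and $n^{O(1)}(K+m)$ operations.

**The rounds:** A round searches one shared lattice and at most 38 private lattices on average. Whether another search or round begins depends only on the past, so Wald's identity applies to both. Stage $b$ has probability $\mu_b$ and needs $8/(2^{a_b}\mu_b)$ rounds on average. Its contribution is thus at most $312\cdot2^{-a_b}$ times the bound in Lemma B.2. Below, sums run over stages with $\mu_b>0$.

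By (7), the expected number of queries in all rounds is at most

$$
78\sum_b\bar\eta_b\le78(3C+2)=n^{O(n)}.
$$

The expected number of operations is at most

$$
n^{O(1)}\sum_b2^{-a_b}(m2^b+a_b)+2^{O(n^2)}\sum_b\bar\eta_b.
$$

The second term is $2^{O(n^2)}$. For the first, note that $2^{-a_b}\le2\nu_b$. Considering $a\le2^b$ and $a>2^b$ separately also shows that $a2^{-a}\le2^b(2^{-a}+2^{-2^b})$. The first sum is therefore $O(1+\sum_b\nu_bm2^b)$.

Under (a), $\sum_b\nu_bm2^b\le m+2K+2$. Under (b), we use that $m2^b\le2i$ for every level $i$ of a stage $b\ge1$. Then (7) gives

$$
\sum_b\nu_bm2^b\le m+2\sum_ii\,\eta_i\le m+4C(K+2)+4.
$$

These are the claimed bounds. ∎

## C Analysis of the Codelength

We use Shannon–Fano–Elias coding. Given ordered weights $\pi_s$ with sum at most $1$, it assigns each symbol of positive weight a prefix-free codeword of at most $\log(1/\pi_s)+2$ bits. Encoding and decoding need only a scan of the cumulative weights.

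### C.1 The Message

Both codes have the same format, with three ingredients that do not depend on $\mathbf y$:

- a prefix code for levels, with lengths $\operatorname{len}(i)$;
- powers of two $D_i$ with $1\le D_i\le2^i$;
- a weight $\phi(z,h)\in[0,1]$ that vanishes for $z\notin A$, is nonincreasing in $h$, and is almost surely positive at the accepted point.

Put $\bar\phi_i=\alpha^{-1}\int\phi(z,h_i)\,dz$. Split the $2^{a+i}M$ candidates of level $i$ into groups of $D_iM$ consecutive indices. If the accepted point $\omega=\omega_k$ has level $\ell$, Alice sends:

1. the level $\ell$;
2. the number $a$ in unary, using $a+1$ bits;
3. the round $J$ in the Elias gamma code, using at most $2\log J+1$ bits;
4. the group containing $k$, using $a+\ell-\log D_\ell$ bits;
5. the position of $k$ in that group, coded with weights proportional to $\phi(\omega_{k'})$.

Each field is prefix-free given the earlier ones and the shared randomness. Bob thus recovers $(a,J,k)$ and outputs $\psi(Z_k)$, which has the right law by Theorem 3.1.

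**Lemma C.1.** *Averaged over $\mathbf y$ and all randomness, the message length is at most*

$$
10+2\,\mathbb H[b]+\mathbb E\left[\operatorname{len}(\ell)+\log\left(\frac{2^\ell}{D_\ell}+\frac{2^\ell\bar\phi_\ell}{3\phi(\omega)}\right)\right],
$$

*where $\mathbb H$ denotes Shannon entropy.*

*Proof.* By Theorem 3.1 and Jensen's inequality,

$$
\mathbb E[\log J\mid\mathbf y,b]\le3-a+\log(1/\mu_b).
$$

The terms involving $a$ therefore cancel in fields 2–4. Since $\mathbb E[\log(1/\mu_b)]=\mathbb H[b\mid\mathbf y]\le\mathbb H[b]$, these fields have expected total length at most

$$
8+2\,\mathbb H[b]+\mathbb E[\log(2^\ell/D_\ell)].
$$

In an unconditioned lattice, a group at level $i$ has expected total weight at most $D_iM\alpha\bar\phi_i/S^n=D_i\bar\phi_i/4$. Now condition on $\mathbf y,b,J$ and $\omega$. By Lemma A.1, the other members of the accepted point's group have expected total weight at most $D_\ell\bar\phi_\ell/3$. Jensen's inequality bounds the conditional expected length of field 5 by

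$$
2+\log\Big(1+\frac{D_\ell\bar\phi_\ell}{3\phi(\omega)}\Big).
$$

Adding the five fields proves the lemma. ∎

### C.2 Proof of Theorem 3.4

Take $m=1$, $D_i=1$ and $\phi(z,h)=\mathbf 1[z\in A]$. The logarithm in Lemma C.1 is then $\ell+\log(4/3)$. By (5), $\mathbb E[\ell]\le\kappa+1$ and $\mathbb E[2^b]\le2\kappa+3$.

Put $c=\lceil\log(2\kappa+3)\rceil$ and $\pi_b=2^{-|b-c|/3}/9$. These weights sum to less than $1$, because $(1+2^{-1/3})/(1-2^{-1/3})<9$. Encode a level by coding its stage with the weights $\pi_b$, followed by at most $b$ bits for its position in the stage. Then

$$
\operatorname{len}(\ell)\le b+\log(1/\pi_b)+2,\qquad\mathbb H[b]\le\mathbb E[\log(1/\pi_b)].
$$

Since $2t\le2^t$ for positive integers $t$,

$$
b+3\log(1/\pi_b)=c+2(b-c)^++3\log9\le c+2^{b-c}+3\log9.
$$

Moreover, $\mathbb E[2^{b-c}]\le1$ and $c\le\log(\kappa+1)+\log3+1$. Lemma C.1 now bounds the expected length by

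$$
12+(\kappa+1)+\log\tfrac43+(c+1+3\log9)<\kappa+\log(\kappa+1)+27.
$$

Each party scans one group of $M=2^{O(d^2)}$ candidates. The other fields take time linear in $b+1$ and their total length, which gives the stated operation count. ∎

### C.3 Proof of Theorem 3.5

Let $m$ be the power of two with $I+1\le m<2(I+1)$. Take $D_i=\min\{m,2^i\}$. Let $\phi(z,h)=u(\psi(z),h)$ for $z\in A$, and $\phi=0$ elsewhere. Then $\bar\phi_i=\bar u(h_i)$.

**The leading term:** Given $\mathbf y$, the accepted point $\omega=(Z,H)$ has density $\mathbf 1[h<r_{\mathbf y}(\psi(z))]/\alpha$ on $A\times[0,\infty)$. Its marginal density is therefore $\phi/\alpha$. It follows that $\phi(\omega)>0$ almost surely and

$$
\mathbb E[-\log\phi(\omega)]=I_F.
$$

For $P$-almost every $x$, we have $\mathbb E[r_{\mathbf y}(x)]=1$. Markov's inequality then gives $u(x,h)\le\min\{1,1/h\}$. Hence, almost surely,

$$
2^\ell\phi(\omega)\le(1+H)\phi(\omega)\le2. \tag{9}
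$$

**The code for levels:** Define

$$
\gamma_i=\frac2m\,2^{-i/m}+2^{1-i}+\frac{2^i\bar u(h_i)}3.
$$

The first terms sum to at most $4$, since $1-2^{-1/m}\ge1/(2m)$. The second terms sum to $4$. The function $\bar u$ is the average over $\mathbf y$ of the height densities $w$, so the third terms sum to at most $1$ by (6). We can thus code levels with the weights $\gamma_i/9$, and $\operatorname{len}(i)\le\log(9/\gamma_i)+2$.

Using (9) and $1/D_i\le1/m+2^{-i}$, we obtain

$$
\frac{2^\ell}{D_\ell}+\frac{2^\ell\bar u(h_\ell)}{3\phi(\omega)}\le\frac1{\phi(\omega)}\left(\frac2m+2^{1-\ell}+\frac{2^\ell\bar u(h_\ell)}3\right)\le\frac{2^{\ell/m}\gamma_\ell}{\phi(\omega)}.
$$

The factor $\gamma_\ell$ cancels against the cost of sending the level. The expectation in Lemma C.1 is therefore at most $I_F+\mathbb E[\ell]/m+\log9+2$.

**The remaining terms:** By (5), $\mathbb E[\ell]/m\le1$ and $\mathbb E[2^b]\le3$. Comparison with the unary code gives $\mathbb H[b]\le1+\mathbb E[b]\le1+\log3$. The expected message length is thus at most

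$$
I_F+15+4\log3<I_F+22,
$$

and $I_F\le L^*$ by (2).

**Runtime:** Average Theorem 3.2 over $\mathbf y$, using $\mathbb E[K]=I$ and $m<2(I+1)$. This gives the query bound and the cost of sampling. To write or decode the message, each party computes $\gamma_0,\dots,\gamma_\ell$ and scans at most $mM$ candidates. This takes $2^{O(d^2)}(I+1)$ expected operations and no queries to $r$. ∎

## D Proof of the Lower Bound

We prove Theorem 3.3. Let $P$ be the standard Gaussian distribution on $\mathbb R^d$, and let $\mathbf y$ be uniform on $\{0,\dots,2^I-1\}$. Write $\bar x=(x_1,x_2,0,\dots,0)$. Let $\Gamma_y$ consist of the points with $\bar x=0$, together with those for which the polar angle of $(x_1,x_2)$ lies in $[2\pi y2^{-I},2\pi(y+1)2^{-I})$.

Each wedge $\Gamma_y$ is convex, so the density ratios $r_y=2^I\mathbf 1_{\Gamma_y}$ are quasiconcave. They define a channel with marginal $P$ and mutual information $I$. Every $r_y$ has a mode at the origin, and all have the same function $\tau$.

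**The answers to queries:** If $x\in\Gamma_y$, condition (3) is vacuous, and we return a fixed vector. Otherwise $\bar x\ne0$, and we let $\bar x^\perp$ be its rotation by a right angle in the first two coordinates.

If $\Gamma_y$ lies in a closed halfspace bounded by $\{\langle\bar x^\perp,\cdot\rangle=0\}$, one of $\pm\bar x^\perp$ satisfies (3). If it does not, the line spanned by $\bar x$ meets the interior of $\Gamma_y$, so $-\bar x\in\Gamma_y$. The wedge has angle at most $\pi/2$, and hence $g=-\bar x$ satisfies (3). Each query therefore has at most four possible answers.

**Counting leaves:** An exact sample determines $\mathbf y$ almost surely. For almost every fixed value of its randomness, a sampler is thus a decision tree with branching factor at most four, in which the $2^I$ inputs reach distinct leaves. By Kraft's inequality, their average depth is at least $I/2$.

If only $r(x)$ is returned, a query with $\bar x=0$ is uninformative, and any other query is positive for exactly one input. Follow the path on which all informative queries are negative. At most one input stays on this path, and the others leave it at distinct queries. The average number of queries is therefore at least

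$$
2^{-I}\sum_{s=1}^{2^I-1}s=\frac{2^I-1}2.\qquad∎
$$
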